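\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ud}{u^\dagger}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\title{DC optimization for quasinormed total variation:\\ error bounds beyond every convex regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the reconstruction error of the difference-of-convex (DC) method of Merino, Riera and Villac\'is for the smoothed quasinormed total variation $\TV^q$, $q\in(0,1)$, with $n$ pixels and Gaussian noise of level $\sigma$. For every linear forward operator and every starting point, $O(\log(n/\sigma))$ inexact steps attain the standard prediction bound of total variation, up to logarithms. For injective operators, the length of the strong regular edges does not enter the error. In particular, a high-contrast piecewise constant image with curved edges is denoised with squared error $O(\sigma^2\log n)$. Similar bounds hold for Gaussian measurements and, at small noise, for identifiable images that total variation recovers from noiseless data. On the same class of images, every convex regularizer has a worst-case denoising error of order at least $\sigma^2\sqrt n$, even if it is selected against the ground truth among exponentially many candidates. The smoothing is essential: with the best weight, the minimizers of the unsmoothed model have mean squared error $n^{-1/(3-q)+o(1)}$ on every nonconstant smooth image, whereas the DC method attains the minimax rate $n^{-1/2+o(1)}$.
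\end{abstract}

\section{Introduction}
Let $\ud\in[0,1]^n$ be an image, observed through a linear operator as $f=A\ud+e$. A common way to recover its edges without the loss of contrast caused by total variation is to solve
\begin{equation}\label{eq:tvq}
 \min_u\ \frac12\|Au-f\|^2+\beta\sum_{i=1}^n\|(\K u)_i\|^q,\qquad 0<q<1,
\end{equation}
where $\K$ is the discrete gradient \cite{HW,Nik}. The problem is not convex, so a practical algorithm returns one of many critical points. We ask how close that point is to $\ud$, and whether a convex model could have done as well.

Merino, Riera and Villac\'is \cite{MRV} make the penalty linear below a knot $1/\gamma$ and minimize the resulting energy by a DC algorithm. Its subproblems are total variation problems with a linear tilt, and they are stopped on a duality gap. The authors prove that limit points are critical, and they treat the smoothing as an approximation error that vanishes as $\gamma\to\infty$. Their experiments show gains of up to $14.7$\,dB over total variation on piecewise constant images and losses on photographs. They list two limitations that concern us here: the result depends on the critical point that is reached, and the weight is chosen with the ground truth.

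The error of convex total variation denoising is well understood. It is minimax over balls of bounded variation up to logarithms \cite{HR,SWT}. On an image with edge set $E$, its squared error is $O(\sigma^2|E|\log^2n)$ \cite{HR}, where $|E|\asymp\sqrt n$ for the samples of a fixed piecewise constant function. The order $\sigma^2\sqrt n$ is attained at a diagonal edge in the low-noise limit \cite{CG}. For a fixed number of rectangles the sharp order is $\sigma^2n^{1/4}$, up to logarithms \cite{CG,TZ}. For indirect data, stable recovery under a restricted isometry condition goes back to Needell and Ward \cite{NW}.

Less is known about concave gradient penalties. Nikolova \cite{Nik} proved lower bounds for the nonzero differences of local minimizers, and Hinterm\"uller et al.\ \cite{HVW} studied the models in function space; see \cite{Li} for recent stability results. The $\ell_0$ methods of Fan and Guan \cite{FG} and of Xu and Fan \cite{XF} run in polynomial time, but their error bounds are again proportional to $|E|$. When $A=I$ and the image is exactly piecewise constant with high contrast, thresholding the differences recovers the partition \cite{SRS}, and averaging then removes the dependence on $|E|$. That procedure is not designed for smooth intensity variations or indirect data.

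Our results have close analogues in sparse regression, from which we take the general plan. These are the oracle property of concave penalties \cite{FL}, its attainment by a sequence of convex problems \cite{ILAMM,ToZ}, the bounds for all stationary points under restricted strong convexity \cite{LW}, and the bias of convex penalties on large signals \cite{Bel}. In regression, concavity typically saves a logarithmic factor. Here it saves a power of $n$, because an image with $\sqrt n$ edge pixels may have only a few gray levels.

\subsection{Contributions}
All upper bounds for the DC method below apply to its inexact iterates, and the weight is set from the noise level. We are not aware of an earlier proof that an algorithm for $\TV^q$ is more accurate than convex regularization.
\begin{itemize}
\item \emph{An error bound for every operator and every starting point.} After $O(\log(n/\sigma))$ steps, and also at every critical point, $\|A(u-\ud)\|^2\lesssim\sigma\,\TV(\ud)\log^{3/2}n+\sigma^2\log n$. No injectivity or restricted convexity is assumed (Theorem~\ref{teo:oracle}(i)).
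\item \emph{An error bound that does not contain the length of the edges.} For injective $A$, strong regular edges are charged only through the number and shape of the regions they bound (Theorem~\ref{teo:oracle}(ii)). For denoising, the squared error drops to $O(\sigma^2\log n)$ (Corollary~\ref{cor:denoise}). Corollaries~\ref{cor:gauss} and~\ref{cor:small} treat operators with a kernel.
\item \emph{A lower bound for all convex regularizers.} On a family of two-region images covered by these bounds, any convex regularizer has squared denoising error above $\sigma^2\sqrt n/320$, except with exponentially small probability (Theorem~\ref{teo:convex}). The DC method therefore gains a factor of order $\sqrt n/\log n$.
\item \emph{The exact cost of removing the smoothing.} We determine the exponent of the error on Lipschitz images for every polynomial growth of $\gamma$ (Theorem~\ref{teo:smooth}). The unsmoothed model is suboptimal by a power of $n$ for every $q<1$ and every $\beta$.
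\end{itemize}
The mechanism is the inequality $tp'(t)\ge qp(t)$ for the smoothed power $p$, which fails for penalties that become constant. It implies that the convex model of the DC method always detects a fixed fraction of the penalty paid for false edges, however large they are.

Section~\ref{sec:problem} sets up the problem and defines regular edge sets. Section~\ref{sec:model} compares the DC model with the error, and Section~\ref{sec:error} derives the error bounds. Sections~\ref{sec:convex} and~\ref{sec:smooth} contain the lower bounds, and Section~\ref{sec:concl} the conclusions and limitations. The longer proofs are in the appendices.

\subsection{Notation and preliminaries}
Images have $n=N^2$ pixels, where $N\ge4$ is a power of two. We put $\ell=\log n$ and $B=[0,1]^n$. The \emph{block} $i$ consists of the pixel $i$ and those of its right and upper neighbours that exist. The vector $(\K u)_i\in\R^2$ holds the two forward differences in this block, a missing difference being zero, and $\phi_i(u)=\|(\K u)_i\|$. Each pixel lies in at most three blocks, and $\sum_i\phi_i(u)^2\le8\|u\|^2$. For a set $S$ of blocks, $\TV_S(u)=\sum_{i\in S}\phi_i(u)$. We omit $S$ when it contains all blocks.

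The orthonormal Haar basis $\mathcal H$ consists of a constant and three functions for each dyadic square $Q$ of side $r\ge2$. Each of the three equals $\pm1/r$ on $Q$ and changes sign under a horizontal or a vertical shift by $r/2$. Pairing the pixels along this shift gives the classical estimate (cf.\ \cite{CDPX})
\begin{equation}\label{eq:haar}
 \sum_{\psi\text{ belonging to }Q}|\scalar{z}{\psi}|\le\frac32\sum_{i\in Q}\phi_i(z).
\end{equation}
Each pixel lies in at most $\ell$ such squares. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $q$ and on the parameters $\rho$ and $\kappa$ defined below.

\section{The smoothed reconstruction problem}\label{sec:problem}
\begin{assumption}\label{ass:data}
The data are $f=A\ud+e\in\R^M$, with $\ud\in B$, $e\sim\mathcal N(0,\sigma^2I)$ and $0<\sigma\le1$. The operator is normalized by $\|A\psi\|\le1$ for all $\psi\in\mathcal H$, which holds if $\|A\|\le1$.
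\end{assumption}
This assumption is in force throughout. For $\beta>0$ and $\gamma\ge1$, the penalty of \cite{MRV}, including its weight, is
\[
 p(t)=\begin{cases}\lambda t,&0\le t\le1/\gamma,\\ \beta\bigl(t-\frac{1-q}{\gamma}\bigr)^q,&t>1/\gamma,\end{cases}
 \qquad \lambda=\beta q^q\gamma^{1-q}.
\]
It is increasing, concave and continuously differentiable. In particular, it is subadditive and $p(t)\le\lambda t$. With $R_S(u)=\sum_{i\in S}p(\phi_i(u))$, the problem is
\[
 \min_{u\in B}\ J(u):=F(u)+R(u),\qquad F(u)=\tfrac12\|Au-f\|^2 .
\]

\begin{lem}\label{lem:p}
For $t>0$ we have $tp'(t)\ge qp(t)$ and $\beta q^q\,t\min(\gamma,1/t)^{1-q}\le p(t)\le\beta t^q$.
\end{lem}
\begin{proof}
Below the knot, $tp'(t)=p(t)=\beta q^q(\gamma t)^{1-q}t^q$. Above it, all claims follow from $qt\le t-(1-q)/\gamma\le t$.
\end{proof}

The function $x\mapsto\lambda\|x\|-p(\|x\|)$ is convex on $\R^2$, with gradient $w(x)=(\lambda-p'(\|x\|))x/\|x\|$ and $w(0)=0$ \cite[Section~3]{MRV}. Linearizing it at $u$ gives the \emph{DC model}
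\[
 \Psi_u(v)=F(v)+\sum_i\pi\bigl((\K u)_i,(\K v)_i\bigr),\qquad
 \pi(x,y)=p(\|x\|)+\lambda(\|y\|-\|x\|)-\scalar{w(x)}{y-x}.
\]
The model is convex, $\Psi_u\ge J$ and $\Psi_u(u)=J(u)$. The quantity $\theta(u)=J(u)-\min_B\Psi_u$ vanishes exactly at the critical points. Fix $\rho\in(0,1)$. We call a sequence $(u_k)\subset B$ \emph{certified} if
\begin{equation}\label{eq:cert}
 \Psi_{u_k}(u_{k+1})\le J(u_k)-(1-\rho)\,\theta(u_k)\qquad\text{for all }k .
\end{equation}
By \cite[Section~5]{MRV}, the duality gap test guarantees \eqref{eq:cert} at every accepted step, and the point returned with tolerance $\varepsilon$ has $\theta\le\varepsilon$. We use nothing else about the algorithm.

\subsection{Regular edge sets}
Let $E$ be a set of blocks and $I$ its complement. Link two pixels if they lie in a common block of $I$, and call the connected components \emph{regions}. For a region $\Omega$, let $I(\Omega)$ be its blocks in $I$, and let $\partial\Omega$ be its pixels that lie in a block of $E$. The space of images that are constant on every region is denoted by $V_E$. We say that $E$ is \emph{$\kappa$-regular}, $\kappa\ge1$, if every region satisfies the trace inequality
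\begin{equation}\label{eq:reg}
 \frac1{|\Omega|}\sum_{a\in\partial\Omega}\sum_{b\in\Omega}|h_a-h_b|\le\kappa\,\TV_{I(\Omega)}(h)\qquad\text{for all }h\in\R^n .
\end{equation}
The \emph{complexity} of $E$ is
\[
 \cK=\sum_\Omega\Bigl(1+\frac{|\partial\Omega|^2}{|\Omega|}\Bigr)\ \ge\ \dim V_E .
\]
The empty set is $1$-regular with $\cK=1$. If $E\neq\emptyset$, every region has a boundary pixel, and hence $\cK\le2\sum_\Omega|\partial\Omega|\le6|E|$. An image $u\in B$ is a \emph{$\kappa$-cartoon of contrast $\Delta$} if its jump set $E=\{i:\phi_i(u)>0\}$ is nonempty and $\kappa$-regular and $\phi_i(u)\ge\Delta$ on $E$.

We shall also need the following family. Number rows and columns from $0$, and let $L=N/4$ and $0<\Delta\le1$. For $b\in\{0,1\}^L$, the image $u^b$ equals $\Delta$ on the rows below $N/2$ and at the pixels $a_j=(4j+2,N/2)$ with $b_j=1$, $0\le j<L$. It equals $0$ elsewhere.

\begin{prop}\label{prop:examples}
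The following images are $\kappa$-cartoons with $\kappa$ and $\cK$ bounded independently of $N$:
\begin{enumerate}[label=(\roman*)]
\item for large $N$, the samples at the pixel centres of a fixed function $(0,1)^2\to[0,1]$ that jumps across finitely many disjoint regular analytic Jordan curves and is locally constant elsewhere;
\item the images $u^b$, uniformly in $b$.
\end{enumerate}
\end{prop}

The trace inequality also holds for the concave penalty.

\begin{lem}\label{lem:trace}
Let $E$ be $\kappa$-regular. Every $h\in\R^n$ can be written as $h=g+z$ with $g\in V_E$ and
\[
 R(z)\le37\kappa R_I(h),\qquad \TV_E(g)\le11\sqrt{\cK}\,\|h\|,\qquad\|z\|\le3\|h\| .
\]
The same is true with $\TV$ in place of $R$.
\end{lem}
Both results are proved in Appendix~\ref{app:edges}.

\section{The DC model and the reconstruction error}\label{sec:model}
We compare the model at an arbitrary point $u$ with a reference image $v$, first block by block.

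\begin{lem}\label{lem:block}
Let $x,y\in\R^2$, $d=\|x-y\|$ and $G=p(\|x\|)-\pi(x,y)$. Let $\Delta>0$ and $\mu=p'(\Delta/2)$.
\begin{enumerate}[label=(\roman*)]
\item $G\ge qp(d)-3\lambda\min(\|y\|,d)$.
\item If $\|y\|\ge\Delta$, then $G\ge-\mu d-4\lambda d^2/\Delta$ and $p(\|x\|)-p(\|y\|)\le\mu d$.
\item $\mu\le\lambda\min\bigl(1,3(\gamma\Delta)^{q-1}\bigr)$. For every $\epsilon>0$ there is $C_\epsilon$, depending only on $q$ and $\epsilon$, such that $\gamma\Delta\ge C_\epsilon$ implies $\mu t\le\epsilon p(t)+C_\epsilon\lambda t^2/\Delta$ for all $t\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{(i)} We have
\[
 G=\lambda(\|x\|-\|y\|)+\scalar{w(x)}{y-x}=p'(\|x\|)\|x\|-\lambda\|y\|+\scalar{w(x)}{y},
\]
and $\|w(x)\|\le\lambda$. The first form gives $G\ge-2\lambda d\ge qp(d)-3\lambda d$. The second form and Lemma~\ref{lem:p} give $G\ge qp(\|x\|)-2\lambda\|y\|$, and $p(\|x\|)\ge p(d)-\lambda\|y\|$ by subadditivity.

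\emph{(ii)} If $d\ge\Delta/2$, then $G\ge-2\lambda d\ge-4\lambda d^2/\Delta$. Otherwise $\|x\|>\Delta/2$, and $\nu=x/\|x\|$ satisfies $\scalar\nu y>0$ and $\|y\|^2-\scalar\nu y^2\le d^2$. Hence
\[
 G=p'(\|x\|)\scalar{\nu}{x-y}-\lambda\bigl(\|y\|-\scalar\nu y\bigr)\ge-\mu d-\lambda d^2/\Delta .
\]
The last claim is the tangent inequality for $p$ at $\|y\|$.

\emph{(iii)} By concavity and Lemma~\ref{lem:p}, $\mu\le\min(\lambda,\beta(\Delta/2)^{q-1})$, which gives the first claim. Let $t_0=\Delta/C_\epsilon\ge1/\gamma$. Then $p(t_0)/t_0\ge\beta q^qt_0^{q-1}\ge\mu/\epsilon$ if $C_\epsilon$ is large. Thus $\mu t\le\epsilon p(t)$ for $t\le t_0$, while $\mu t\le\lambda t^2/t_0$ for $t>t_0$.
\end{proof}

The next lemma controls the noise by a truncated total variation, which a concave penalty can absorb. It needs no lower bound on $A$.

\begin{lem}\label{lem:noise}
Let $V\subset\R^n$ be a fixed subspace that contains the constants. With probability at least $1-1/n$, for all $g\in V$, $z\in\R^n$ and $\omega>0$,
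\[
 |\scalar{e}{A(g+z)}|\le\omega\|A(g+z)\|^2+\frac{\sigma^2(\dim V+6\ell)}{\omega}
 +8\sigma\ell^{3/2}\sum_i\min\Bigl(\phi_i(z),\frac{\sigma}{\omega\sqrt\ell}\Bigr).
\]
\end{lem}
\begin{proof}
Let $d=\dim V$. For a set $S$ of pixels and $T\subset\mathcal H$, let $U_{S,T}$ be spanned by $V$, $T$ and the Haar functions whose square meets $S$. Let $P_{S,T}$ be the orthogonal projection onto $AU_{S,T}$. There are at most $(2n)^k$ pairs with $|S|+|T|=k$, and each has $\dim U_{S,T}\le d+3\ell k$. A $\chi^2$ variable with $m$ degrees of freedom exceeds $2m+3x$ with probability at most $e^{-x}$ \cite[Lemma~1]{LM}. With $x=2(k+1)\ell$, a union bound shows that, with probability at least $1-1/n$,
\begin{equation}\label{eq:proj}
 \|P_{S,T}e\|^2\le\sigma^2\bigl(2d+12\ell(1+|S|+|T|)\bigr)\qquad\text{for all }S,T .
\end{equation}
Fix $S$ and start from $T=\emptyset$. As long as some $\psi\in\mathcal H$ has $\scalar{e-P_{S,T}e}{A\psi}^2>24\sigma^2\ell$, add it to $T$. Since $\|A\psi\|\le1$, each addition increases $\|P_{S,T}e\|^2$ by at least $24\sigma^2\ell$. By \eqref{eq:proj}, the final set satisfies $12\ell|T|\le2d+12\ell(1+|S|)$. The final projection $P$ therefore satisfies $\|Pe\|^2\le4\sigma^2(d+6\ell+6\ell|S|)$.

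The vector $e-Pe$ is orthogonal to $AU_{S,T}$. By \eqref{eq:haar}, the Haar coefficients of $z$ on the squares that miss $S$ have absolute sum at most $\frac32\ell\sum_{i\notin S}\phi_i(z)$. Consequently,
\[
 |\scalar{e}{A(g+z)}|\le\omega\|A(g+z)\|^2+\frac{\|Pe\|^2}{4\omega}+8\sigma\ell^{3/2}\sum_{i\notin S}\phi_i(z).
\]
It remains to take $S=\{i:\phi_i(z)>\sigma/(\omega\sqrt\ell)\}$.
\end{proof}

We choose the parameters so that
\begin{equation}\label{eq:tuning}
 p(\sigma/\sqrt\ell)\ge C_0\,\sigma^2\ell,\qquad C_0=10^4\kappa/q .
\end{equation}
If $\gamma\le\sqrt\ell/\sigma$, this reads $\lambda\ge C_0\sigma\ell^{3/2}$. By concavity, \eqref{eq:tuning} implies $p(t)\ge C_0\sigma\ell^{3/2}\min(t,\sigma/\sqrt\ell)$. For $\omega=1/8$, the last term in Lemma~\ref{lem:noise} is then at most $64R(z)/C_0$. If $E$ is $\kappa$-regular, Lemma~\ref{lem:trace} shows that, on the event of Lemma~\ref{lem:noise} for $V=V_E$,
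\begin{equation}\label{eq:noise}
 |\scalar{e}{Ah}|\le\tfrac18\|Ah\|^2+\tfrac q4R_I(h)+8\sigma^2(\cK+6\ell)\qquad\text{for all }h .
\end{equation}

We treat two settings at once. In each of them, $\cE$ is the error level that the method will reach, and $D$ is the size of the set on which our estimates hold.

\begin{assumption}\label{ass:main}
The set $E$ is deterministic and $\kappa$-regular, \eqref{eq:tuning} holds, $v\in B$ and $W\subset I$. Moreover, one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $E=W=\emptyset$. We put $D=\infty$ and $\cE=\|A(v-\ud)\|^2+\lambda\TV(v)+\sigma^2\ell$.
\item There are $\alpha>0$ and $s\in(0,\infty]$, with $W=\emptyset$ if $s<\infty$, such that
\begin{equation}\label{eq:rsc}
 \sqrt\alpha\,\|h\|\le\|Ah\|+\TV_I(h)/\sqrt s\qquad\text{for all }h .
\end{equation}
On $E$ we have $\phi_i(v)\ge\Delta$, where
\begin{equation}\label{eq:contrast}
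 \Delta\ge C_*\,(1/\gamma+\lambda/\alpha).
\end{equation}
Here $C_*\ge1$ is sufficiently large in terms of $q$, $\kappa$ and an upper bound $\vartheta$ for $\sqrt{\cK/(\alpha s)}$. We put $\mu=p'(\Delta/2)$, $D=\alpha s\beta^2\Delta/(C_*\lambda)$ and
\[
 \cE=\|A(v-\ud)\|^2+\lambda\TV_{I\setminus W}(v)+\frac{\lambda^2|W|}{\alpha}+\Bigl(\sigma^2+\frac{\mu^2}{\alpha}\Bigr)\cK+\sigma^2\ell .
\]
\end{enumerate}
\end{assumption}

We measure the distance from $v$ by
\[
 X(u)=\|A(u-v)\|^2+R_I(u-v).
\]

\begin{prop}\label{prop:key}
Let Assumption~\ref{ass:main} and \eqref{eq:noise} hold. Then every $u\in B$ with $X(u)\le D$ satisfies
\begin{equation}\label{eq:key}
 \tfrac q8X(u)-C\cE\ \le\ J(u)-\Psi_u(v)\ \le\ J(u)-J(v)\ \le\ 2X(u)+C\cE .
\end{equation}
\end{prop}
\begin{proof}
The middle inequality is $\Psi_u\ge J$. Write $h=u-v$ and $X=X(u)$. Since $F(u)-F(v)=\frac12\|Ah\|^2+\scalar{A(v-\ud)-e}{Ah}$, Young's inequality and \eqref{eq:noise} give
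\[
 \bigl|F(u)-F(v)-\tfrac12\|Ah\|^2\bigr|\le\tfrac14\|Ah\|^2+\tfrac q4R_I(h)+C\cE .
\]
Apply Lemma~\ref{lem:block}(i) and subadditivity on $I$, and Lemma~\ref{lem:block}(ii) on $E$. This yields
\[
 J(u)-\Psi_u(v)\ge\tfrac q4X-Y-C\cE,\qquad J(u)-J(v)\le\tfrac54X+Y+C\cE,
\]
where $Y=0$ in setting (a), and in setting (b)
\[
 Y=3\lambda\TV_W(h)+\mu\TV_E(h)+32\lambda\|h\|^2/\Delta .
\]
It remains to show that $Y\le\frac q8X+C\cE$ in setting (b).

Let $h=g+z$ as in Lemma~\ref{lem:trace}, and put $\zeta=11\mu\sqrt\cK+9\lambda\sqrt{|W|}$. The first two terms of $Y$ add up to at most $\mu\TV_E(z)+\zeta\|h\|$. By \eqref{eq:rsc} and $\TV_I(h)=\TV_I(z)$,
\[
 \zeta\|h\|\le\tfrac q{16}\|Ah\|^2+\frac{4\zeta^2}{q\alpha}+11\vartheta\mu\TV_I(z).
\]
Now bound $(1+11\vartheta)\mu\TV(z)$ by Lemma~\ref{lem:block}(iii), with $\epsilon=q/(16\cdot37\kappa(1+11\vartheta))$. Since $R(z)\le37\kappa R_I(h)$ and $\sum_i\phi_i(z)^2\le72\|h\|^2$, we obtain
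\[
 Y\le\tfrac q{16}X+C\cE+C'\lambda\|h\|^2/\Delta,
\]
where $C'$ depends only on $q$, $\kappa$ and $\vartheta$. As $u,v\in B$, we have $\phi_i(h)\le3$. Lemma~\ref{lem:p} gives $p(3)\ge\beta/2$, so $\TV_I(h)\le6X/\beta$ by concavity. Then \eqref{eq:rsc} implies
\begin{equation}\label{eq:l2}
 \alpha\|h\|^2\le2X+72X^2/(s\beta^2).
\end{equation}
By \eqref{eq:contrast} and $X\le D$, it follows that $C'\lambda\|h\|^2/\Delta\le74C'X/C_*$. This is at most $\frac q{16}X$ if $C_*$ is large.
\end{proof}

\section{Error analysis of the DC method}\label{sec:error}
By \eqref{eq:key}, the decrease available in the DC model is comparable to the whole excess energy over $v$. The method therefore converges linearly down to the level $\cE$, at a rate that does not depend on the resolution or on the operator.

\begin{teo}\label{teo:main}
Under Assumption~\ref{ass:main}, the following hold on an event of probability at least $1-1/n$, which does not depend on $v$ or $W$.
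\begin{enumerate}[label=(\roman*)]
\item Every $u\in B$ with $X(u)\le D$ satisfies $X(u)\le C(\theta(u)+\cE)$.
\item Every certified sequence with $X(u_0)+\cE\le cD$ satisfies
\[
 X(u_k)\le C\bigl(e^{-ck}X(u_0)+\cE\bigr)\qquad\text{for all }k .
\]
If $D=\infty$, the same bound holds for $J(u_k)-\min_BJ$.
\end{enumerate}
\end{teo}
\begin{proof}
Part (i) follows from \eqref{eq:key} and $\theta(u)\ge J(u)-\Psi_u(v)$.

\emph{The iterates satisfy $X\le D$.} On the segment $[u_k,u_{k+1}]$ we have $J\le\Psi_{u_k}\le J(u_k)$, by convexity and \eqref{eq:cert}. Hence $J\le J(u_0)$ along the polygonal path through the iterates. If the continuous function $X$ took the value $D$ on this path, \eqref{eq:key} would give $\frac q8D\le2X(u_0)+2C\cE$. This is impossible for small $c$.

\emph{Contraction.} Put $a_k=J(u_k)-J(v)$. By \eqref{eq:key}, $\theta(u_k)\ge\frac q8X(u_k)-C\cE\ge\frac q{16}a_k-2C\cE$. With $r=(1-\rho)q/16$, inequality \eqref{eq:cert} gives $a_{k+1}\le(1-r)a_k+2C\cE$. Therefore $a_k\le(1-r)^ka_0+2C\cE/r$. The bound on $X(u_k)$ follows from \eqref{eq:key} at $u_0$ and $u_k$. If $D=\infty$, then \eqref{eq:key} also gives $\min_BJ\ge J(v)-C\cE$.
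\end{proof}

\subsection{Arbitrary starting points}
Since $\|A\|^2\le n$, we always have $X(u_0)\le n^2+3\lambda n$, while $\cE\ge\sigma^2\ell$. We call $\hat u\in B$ an \emph{output} if $\theta(\hat u)\le\sigma^2\ell$, or if $\hat u=u_k$ for a certified sequence and some $k\ge C\log(n(1+\lambda)/\sigma)$, with $C$ sufficiently large. The starting point is arbitrary and may depend on the data. Every critical point is an output.

\begin{teo}\label{teo:oracle}
Let \eqref{eq:tuning} hold.
\begin{enumerate}[label=(\roman*)]
\item For every operator $A$, with probability at least $1-1/n$, all outputs satisfy
\[
 \|A(\hat u-\ud)\|^2\le C\min_{v\in B}\bigl\{\|A(v-\ud)\|^2+\lambda\TV(v)\bigr\}+C\sigma^2\ell .
\]
\item Let $A^\top A\succeq\alpha I$ with $\alpha>0$, let $E$ be $\kappa$-regular, and let $\Delta$ satisfy \eqref{eq:contrast} with $\vartheta=0$. With probability at least $1-1/n$, all outputs and all $v\in B$ with $\phi_i(v)\ge\Delta$ on $E$ satisfy
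\[
 \|A(\hat u-\ud)\|^2\le C\Bigl[\|A(v-\ud)\|^2+\sum_{i\notin E}\min\Bigl(\lambda\phi_i(v),\frac{\lambda^2}{\alpha}\Bigr)
 +\Bigl(\sigma^2+\frac{\lambda^2}{\alpha(\gamma\Delta)^{2-2q}}\Bigr)\cK+\sigma^2\ell\Bigr].
\]
\end{enumerate}
\end{teo}
\begin{proof}
Apply Theorem~\ref{teo:main} and $\|A(\hat u-\ud)\|^2\le2X(\hat u)+2\|A(v-\ud)\|^2$. For (i), use setting (a). For (ii), use setting (b) with $s=\infty$ and $W=\{i\notin E:\phi_i(v)>\lambda/\alpha\}$, and bound $\mu$ by Lemma~\ref{lem:block}(iii).
\end{proof}

In (ii) the image need not be piecewise constant. Shading, texture and weak edges are charged as in the bounds for total variation \cite{HR}, and the blocks of $E$ are left out of the sum. The algorithm does not know $E$. For denoising, a single choice of the parameters gives the following.

\begin{cor}\label{cor:denoise}
Let $A=I$, $\gamma=1/\sigma$ and $\lambda=C_0\sigma\ell^{3/2}$. Each of the following bounds holds for all outputs with probability at least $1-1/n$:
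\[
 \|\hat u-\ud\|^2\le C\begin{cases}
 \sigma\ell^{3/2}\,\TV(\ud)+\sigma^2\ell&\text{for every }\ud\in B,\\
 \sigma^2\cK\ell^3&\text{for a $\kappa$-cartoon of contrast }\Delta\ge C\sigma\ell^{3/2},\\
 \sigma^2(\cK+\ell)&\text{for a $\kappa$-cartoon of contrast }\Delta\ge C\sigma\ell^{3/(2-2q)}.
 \end{cases}
\]
\end{cor}
\begin{proof}
Take $v=\ud$ in Theorem~\ref{teo:oracle}, and let $E$ be its jump set in the last two cases.
\end{proof}

The first bound is minimax over balls of bounded variation up to logarithms \cite{SWT}. For the images of Proposition~\ref{prop:examples}, the third is $O(\sigma^2\log n)$. Least squares with the partition given in advance has expected error $\sigma^2\dim V_E$.

\begin{rem}
These parameters do not make $J$ convex. Just above the knot, $p''=-(1-q)\lambda\gamma/q$, which is of order $-\ell^{3/2}$.
\end{rem}

\subsection{Operators with a kernel}
The next two results are proved in Appendix~\ref{app:kernel}. The first allows a number of measurements proportional, up to logarithms, to the length of the edges.

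\begin{cor}\label{cor:gauss}
Let $\ud$ be a $\kappa$-cartoon of contrast $\Delta$, with $C\sigma\ell^{3/2}\le\Delta\le1$. Let $2\sqrt M A$ have independent standard normal entries, independent of $e$, with $M\ge C\ell^3|E|/\Delta^3$. Take $\lambda=C_0\sigma\ell^{3/2}$ and $\gamma=2C_*/\Delta$, with $C_*$ for $\vartheta=1$. With probability at least $1-3/n$, every certified sequence satisfies
\[
 \|u_k-\ud\|^2\le C\sigma^2\cK\ell^3\qquad\text{for }k\ge C\log(n/\sigma).
\]
\end{cor}

The second applies to any operator, such as a blur or an X-ray transform, and uses the starting point of \cite{MRV}.

\begin{cor}\label{cor:small}
Let the $\kappa$-cartoon $\ud$ be the only minimizer of $\TV$ on $\{u\in B:Au=A\ud\}$, and let $\|Ag\|^2\ge\alpha\|g\|^2$ on $V_E$ with $\alpha>0$. For every sufficiently large $\gamma$ there is $\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$. Take $\lambda=C_0\sigma\ell^{3/2}$, and let $u_0$ minimize $F+\beta\TV$ over $B$. With probability at least $1-2/n$, every certified sequence that starts at $u_0$ satisfies, for $k\ge C\log(1/\sigma)$,
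\[
 \|A(u_k-\ud)\|^2\le C\sigma^2(\cK+\ell),\qquad \|u_k-\ud\|^2\le\frac{C\sigma^2(\cK+\ell)^2}{\alpha\ell}.
\]
The thresholds for $\gamma$ and $\sigma$ depend on $A$ and $\ud$, but $C$ depends only on $q$, $\rho$ and $\kappa$.
\end{cor}

\section{A lower bound for convex regularization}\label{sec:convex}
Let $\mathcal R:\R^n\to\R\cup\{\infty\}$ be proper and convex, and let $\hat u$ and $\hat u'$ minimize $F+\mathcal R$ for the data $f$ and $f'$. Then $A^\top(f-A\hat u)\in\partial\mathcal R(\hat u)$, and the monotonicity of $\partial\mathcal R$ gives
\begin{equation}\label{eq:nonexp}
 \|A\hat u-A\hat u'\|\le\|f-f'\| .
\end{equation}
This property alone rules out the bounds above. The regularizer may be nonlocal or learned, and it may depend on $A$, $\sigma$, $\Delta$ and the family $(u^b)$. Let $A_0\in\R^{M\times L}$ consist of the columns of $A$ at the pixels $a_j$. We assume that it is injective and denote its condition number by $\chi$. For denoising, $\chi=\|A_0\|=1$.

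\begin{teo}\label{teo:convex}
Let $\Delta\|A_0\|\ge\sigma$, let $b$ be uniform on $\{0,1\}^L$, and let $f=Au^b+e$. Every estimator that satisfies \eqref{eq:nonexp} has
\[
 \mathbb P\Bigl(\|A(\hat u-u^b)\|^2\le\frac{\sigma^2N}{320\chi^2}\Bigr)\le e^{-N/25}.
\]
Consequently, for any collection of at most $e^{N/50}$ convex regularizers there is an image $u^b$ on which, with probability at least $1-e^{-N/50}$, all of them exceed this error.
\end{teo}
\begin{proof}
We show that an accurate estimator would decode $b$ from a much noisier observation. Put $r^2=\sigma^2N/(320\chi^2)$, $\eta=\sigma/\|A_0\|\le\Delta$ and $y=\eta A_0b+e$. Then $f=f(y,b):=Au^0+y+(\Delta-\eta)A_0b$. Let $\mathcal B(y)$ be the set of $b'$ for which the estimate $\hat u'$ from the data $f(y,b')$ satisfies $\|A(\hat u'-u^{b'})\|\le r$. The event in the theorem is $b\in\mathcal B(y)$.

For $b',b''\in\mathcal B(y)$, the triangle inequality and \eqref{eq:nonexp} give
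\[
 \Delta\|A_0(b'-b'')\|\le2r+(\Delta-\eta)\|A_0(b'-b'')\| .
\]
Hence $\|b'-b''\|^2\le4r^2\chi^2/\sigma^2=L/20$. The entropy bound for a Hamming ball gives $|\mathcal B(y)|\le e^{L/5}$. A uniform choice from $\mathcal B(y)$ therefore recovers $b$ from $y$ with probability at least $e^{-L/5}\,\mathbb P(b\in\mathcal B(y))$.

On the other hand, $y$ can be simulated from $b+\xi$ with $\xi\sim\mathcal N(0,I_L)$: apply $\eta A_0$ and add independent Gaussian noise of covariance $\sigma^2I-\eta^2A_0A_0^\top\succeq0$. The best guess of $b$ from $b+\xi$ rounds each coordinate, and it succeeds with probability $\mathbb P(\xi_1\le\frac12)^L\le e^{-0.36L}$. Thus $\mathbb P(b\in\mathcal B(y))\le e^{-0.16L}=e^{-N/25}$. The last claim follows from a union bound and an average over $b$.
\end{proof}

By Proposition~\ref{prop:examples} and Corollary~\ref{cor:denoise}, the DC method denoises each $u^b$ with error $O(\sigma^2\log n)$ once $\Delta\ge C\sigma\ell^{3/(2-2q)}$. Since $N=\sqrt n$, it is more accurate on this family than every convex regularizer by a factor of order $\sqrt n/\log n$.

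\section{Statistical analysis of the smoothing}\label{sec:smooth}
We now let $\gamma$ grow with the resolution. Let $A=I$ and fix $\sigma\in(0,1]$, $\Lambda\ge1$ and $\tau\in(0,\infty]$. Put $\gamma=N^\tau$, where $\tau=\infty$ stands for the unsmoothed penalty $p(t)=\beta t^q$. Let $\mathcal L_N$ be the set of images with values in $[\frac14,\frac34]$ whose neighbouring pixels differ by at most $\Lambda/N$. On this class, Corollary~\ref{cor:denoise} gives the mean squared error $O(\ell^{3/2}/N)$ with $\gamma=1/\sigma$. Define
\[
 r=1-(1-q)\min\Bigl(\tau,\frac1{3-q}\Bigr)<1 .
\]

\begin{teo}\label{teo:smooth}
There is $C=C(q)$ such that each of the following holds with probability tending to one as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For $\beta=\ell^2$ and any $\ud\in\mathcal L_N$, every minimizer $u$ of $J$ over $B$ has $\|u-\ud\|^2/n\le\ell^CN^{-r}$.
\item There is $\ud\in\mathcal L_N$ such that, simultaneously for all $\beta>0$, every minimizer has $\|u-\ud\|^2/n\ge\ell^{-C}N^{-r}$. If $\beta\ge\sigma^{2-q}/64$, so does every local minimizer.
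\item If $\tau>1/(3-q)$, the lower bound for minimizers in (ii) holds for the samples of every fixed nonconstant $C^1$ function $U:[0,1]^2\to[\frac14,\frac34]$.
\end{enumerate}
\end{teo}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

For the unsmoothed model, $N^{-r}=n^{-1/(3-q)}$. At $q=1/2$ this is $n^{-2/5}$, against $n^{-1/2}$ for $\gamma=1/\sigma$. A better approximation of \eqref{eq:tvq} thus gives a worse reconstruction of smooth images, and no choice of $\beta$ compensates for it.

\section{Conclusions and limitations}\label{sec:concl}
With the knot at the noise level, the DC method retains the denoising guarantees of total variation up to logarithms and removes the error caused by strong regular edges. No convex regularizer has the second property, and the unsmoothed model lacks the first. This agrees with the gains on phantoms and the losses on photographs reported in \cite{MRV}. The bounds hold for all critical points, so it does not matter which of them the algorithm reaches.

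Our constants are large, and we do not claim that the hypotheses cover the parameter values of those experiments. We have not optimized the powers of $\log n$. The tuning uses $\sigma$ and an upper bound for $\kappa$, and Corollary~\ref{cor:gauss} also uses a lower bound for the contrast. Condition \eqref{eq:contrast} is restrictive for badly conditioned operators, and Corollary~\ref{cor:small} gives no explicit noise threshold. For inpainting, the image error must in general grow with the length of the edges, since no method can recover $b_j$ when the pixel $a_j$ is not observed. The error at a contrast that is only a constant multiple of $\sigma$ remains open.

\appendix
\section{Proofs for regular edge sets}\label{app:edges}
\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $1_{c,r}$ be the indicator of $[c,c+r)$, so that $\int_\R|1_{c,r}(x)-1_{c,r}(y)|\,dc=2\min(|x-y|,r)$. Apply \eqref{eq:reg} to $1_{c,r}\circ h$, bound each gradient by the sum of its two absolute differences, and integrate in $c$. Then integrate in $r$, using $p(t)=\int_0^\infty\min(t,r)(-p''(r))\,dr$. This gives
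\[
 \frac1{|\Omega|}\sum_{b\in\Omega}\sum_{a\in\partial\Omega}p(|h_a-h_b|)\le2\kappa R_{I(\Omega)}(h).
\]
For $p(t)=t$ the same bound follows directly from \eqref{eq:reg}. By Markov's inequality, some $b\in\Omega$ satisfies both
\[
 \sum_{a\in\partial\Omega}p(|h_a-h_b|)\le6\kappa R_{I(\Omega)}(h)\qquad\text{and}\qquad|\Omega|\,h_b^2\le3\sum_{a\in\Omega}h_a^2 .
\]
Put $g=h_b$ on $\Omega$ and $z=h-g$. Then $\|g\|\le\sqrt3\|h\|$, so $\|z\|\le3\|h\|$. The gradient in a block is at most twice the sum of the absolute values in it, and each pixel lies in at most three blocks. Hence
\[
 R_E(z)\le6\sum_\Omega\sum_{a\in\partial\Omega}p(|z_a|)\le36\kappa R_I(h),\qquad
 \TV_E(g)\le6\sum_\Omega\sum_{a\in\partial\Omega}|g_a|\le6\sqrt{3\cK}\,\|h\| .
\]
Finally, $R_I(z)=R_I(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Place the pixel centres in $[0,N]^2$ at unit spacing. In this proof, constants may depend on the curves but not on $N$.

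\emph{A sufficient condition.} Let $O$ be a fixed connected Lipschitz domain and $O_N=NO$. Suppose that a region $\Omega$ has two properties.
\begin{enumerate}[label=(F\arabic*)]
\item It is at bounded Hausdorff distance from $O_N$, and $\partial\Omega$ lies within bounded distance of $\partial O_N$.
\item For every $r$, any two of its pixels at distance at most $r$ are joined by at most $C_r$ links.
\end{enumerate}
Extend $h$ to $\tilde h$ on $O_N$ by the value at the nearest pixel of $\Omega$. The cells of this extension have bounded diameter, so (F2) gives $|D\tilde h|(O_N)\le C\,\TV_{I(\Omega)}(h)$. The trace and Poincar\'e inequalities for $BV(O)$ \cite[Chapter~3]{AFP}, after scaling, give a number $m$ with
\[
 \int_{\partial O_N}|\tilde h-m|+\frac1N\int_{O_N}|\tilde h-m|\le C\,|D\tilde h|(O_N).
\]
Compare each $a\in\partial\Omega$ with a nearby boundary arc of unit length, and each $b\in\Omega$ with a nearby subset of $O_N$ of unit area. By (F2),
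\[
 \sum_{a\in\partial\Omega}|h_a-m|+\frac1N\sum_{b\in\Omega}|h_b-m|\le C\,\TV_{I(\Omega)}(h).
\]
Since $|\partial\Omega|\le CN$ and $|\Omega|\ge cN^2$, this proves \eqref{eq:reg} and bounds the contribution of $\Omega$ to $\cK$. A region with one pixel satisfies \eqref{eq:reg} trivially and contributes at most $2$.

\emph{Case (ii).} A pixel $a_j$ with $b_j=1$ is linked to the pixel below it. Every pixel of value $0$ in row $N/2$ lies in a constant block that meets the next row, namely its own block or that of its left neighbour. The two regions thus satisfy (F1) and (F2) with the two halves of the square.

\emph{Case (i).} At bounded scale, the dilated curves are single arcs that are straight up to $o(1)$. Call the distance to the curves the depth. Let $a$ be a pixel of bounded depth, and let $\nu$ be the unit normal of the nearest curve, pointing to the side of $a$. The three blocks through $a$ contain the steps
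\[
 \{e_1,e_2\},\qquad\{-e_1,e_2-e_1\},\qquad\{-e_2,e_1-e_2\}.
\]
The inner products of each pair with $\nu$ arise by subtracting one of the numbers $0,\nu_1,\nu_2$ from the other two. These three numbers have range at least $1/\sqrt2$. If the two smallest differ by at least $1/10$, one block is constant and links $a$ to a pixel that is deeper by at least $1/2$.

Otherwise the pairs have the form $\{t,d\}$, $\{-t,d'\}$, $\{-d,-d'\}$, with $|\scalar t\nu|<1/10$ and $\scalar d\nu,\scalar{d'}\nu\ge0.6$. The same conclusion then holds unless $a+t$ and $a-t$ both lie across the curve. In this exceptional case, $a$ has depth $o(1)$, lies in no constant block, and is a region by itself. By Rolle's theorem, the curve then has a tangent parallel to $t$ within bounded distance of $a$. An analytic Jordan curve has finitely many such points, so the number of exceptional pixels is bounded.

Every other pixel reaches depth $4$ in a bounded number of links. Two pixels of the same component, of depth at least $4$ and at bounded distance, are joined by a lattice path of bounded length and depth greater than $2$. All blocks along this path are constant. Hence the nonexceptional pixels of each component of the complement of the curves form one region that satisfies (F1) and (F2).
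\end{proof}

\section{Proofs for operators with a kernel}\label{app:kernel}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The normalization in Assumption~\ref{ass:data} fails with probability at most $ne^{-M/2}$. By \cite[Theorem~1]{RWY}, a standard Gaussian matrix $G\in\R^{M\times n}$ satisfies
\[
 \|Gx\|/\sqrt M\ge\tfrac14\|x\|-9\sqrt{\ell/M}\,\|x\|_1\qquad\text{for all }x,
\]
with probability at least $1-Ce^{-cM}$. By rotation invariance, we may apply this to the Haar coefficients $x$ of $h$. By \eqref{eq:haar} and Lemma~\ref{lem:trace} for $\TV$,
\[
 \|x\|_1\le\|h\|+\tfrac32\ell\,\TV(h)\le18\ell\sqrt\cK\,\|h\|+56\kappa\ell\,\TV_I(h).
\]
Since $\cK\le6|E|$, the bound on $M$ yields \eqref{eq:rsc} with $\alpha=1/256$ and $s=cM/\ell^3$, and we may take $\vartheta=1$. Conditions \eqref{eq:tuning} and \eqref{eq:contrast} hold. Moreover, $\lambda\le1$ and $\beta\ge\lambda/\gamma\ge c\lambda\Delta$, so $D\ge cs\lambda\Delta^3$.

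Take $v=\ud$. Theorem~\ref{teo:main} in setting (a) gives $\|A(u_k-\ud)\|^2+R(u_k-\ud)\le C\lambda|E|$ after $C\log(n/\sigma)$ steps. In setting (b) we have $\cE\le C\lambda^2\cK\le C\lambda|E|$. By the bound on $M$, both quantities are small multiples of $D$. Theorem~\ref{teo:main} in setting (b) therefore applies from that step on. It gives $X(u_k)\le C\lambda^2\cK$ after a further $C\log(n/\sigma)$ steps. Then $X(u_k)/(s\beta^2)\le C\cK/(s\Delta^2)\le C$, and \eqref{eq:l2} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Write $h=g+z$ by Lemma~\ref{lem:trace} for $\TV$, and move the mean of $z$ into $g$. By \eqref{eq:haar}, both $\|z\|$ and $\|Az\|$ are at most $56\kappa\ell\,\TV_I(h)$. Also $\alpha\le1$, since $V_E$ contains the constant Haar function. Hence
\begin{equation}\label{eq:sob}
 \sqrt\alpha\,\|h\|\le\|Ag\|+\|z\|\le\|Ah\|+112\kappa\ell\,\TV_I(h),
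\end{equation}
which is \eqref{eq:rsc}. Take $v=\ud$. Fix $\gamma$ so large that $\gamma\Delta\ge2C_*$ and $\mu^2\le\alpha\sigma^2$. By Lemma~\ref{lem:block}(iii), this can be done independently of $\sigma$. For small $\sigma$, conditions \eqref{eq:tuning} and \eqref{eq:contrast} hold and $\cE\le C\sigma^2(\cK+\ell)$. The numbers $\lambda$, $\beta$ and $D$ are fixed positive multiples of $\sigma$.

Choose $r$, independent of $\sigma$, such that $\|e\|\le r\sigma$ with probability at least $1-1/n$. On this event,
\[
 F(u_0)+\beta\TV(u_0)\le\tfrac12r^2\sigma^2+\beta\TV(\ud).
\]
As $\sigma\to0$, it follows that $Au_0\to A\ud$ and $\TV(u_0)\le\TV(\ud)+O(\sigma)$. By compactness and uniqueness, $u_0\to\ud$ uniformly on the event. The same inequality then gives $F(u_0)=o(\sigma)$, and $R_I(u_0-\ud)\le\lambda\TV(u_0-\ud)=o(\sigma)$. Thus $X(u_0)+\cE=o(\sigma)$. Theorem~\ref{teo:main} gives $X(u_k)\le C\sigma^2(\cK+\ell)$ for $k\ge C\log(1/\sigma)$, which is the first bound.

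For small $\sigma$, this value is below $p(1/\gamma)=\lambda/\gamma$. All gradients of $u_k-\ud$ on $I$ then lie below the knot, so $\TV_I(u_k-\ud)\le X(u_k)/\lambda$. The second bound follows from \eqref{eq:sob}.
\end{proof}

\section{Proof of Theorem~\ref{teo:smooth}}\label{app:smooth}
Here $N$ is large, and multiplicative constants may depend on $q$, $\sigma$, $\Lambda$ and $U$, but not on $\beta$. Lemma~\ref{lem:p} remains true for $\gamma=\infty$. We work on the event of Lemma~\ref{lem:noise}, with $V$ the constants, intersected with $\|e\|_1\ge\frac34n\sigma$ and $\|e\|\le2\sigma\sqrt n$. Its probability tends to one. We begin with two deterministic facts.

\emph{Quantization.} Let $\Lambda/N\le a\le\frac14$, and put $v=a\lfloor\ud/a+\xi\rfloor$ for a single uniform $\xi\in[0,1)$. Neighbouring values of $v$ differ with probability at most $\Lambda/(aN)$, and then by exactly $a$. Hence some $v\in B$ satisfies
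\begin{equation}\label{eq:quant}
 \|v-\ud\|_\infty\le a,\qquad R(v)\le2\Lambda\beta\,n\,a^{q-1}/N .
\end{equation}

\emph{Oscillation.} Suppose there are $m$ disjoint runs of $2j$ consecutive pixels, all in rows or all in columns, in which $\ud$ differs by at least $a$ between pixels at distance $j$. Then
\begin{equation}\label{eq:osc}
 \|u-\ud\|^2\le mja^2/18\quad\Longrightarrow\quad R(u)\ge m\,p(a)/6 .
\end{equation}
Indeed, at least half of the runs have squared error at most $ja^2/9$. Each of them contains a pair at distance $j$ with both errors at most $a/3$. By subadditivity, such a run contributes at least $p(a/3)\ge p(a)/3$ to $R(u)$.

\emph{Proof of (i).} By Lemma~\ref{lem:p}, $\beta=\ell^2$ satisfies \eqref{eq:tuning} with $\kappa=1$. For $v\in B$, combine $J(u)\le J(v)$, $R(u)\ge R(u-v)-R(v)$ and \eqref{eq:noise} with $E=\emptyset$. This gives
\[
 \tfrac14\|u-v\|^2\le2\|v-\ud\|^2+2R(v)+56\sigma^2\ell .
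\]
If $\tau\le1/(3-q)$, take $v=\ud$, for which $R(v)\le2\Lambda\lambda N\le C\beta nN^{-r}$. Otherwise use \eqref{eq:quant} with $a=N^{-1/(3-q)}$, for which $a^{q-1}/N=a^2=N^{-r}$.

\emph{Small weights in (ii) and (iii).} Let $\beta\le\beta_0:=\sigma^{2-q}/64$, and put $v=\ud+\frac\sigma4\operatorname{sign}(e)\in B$. Then $F(v)-F(\ud)\le-5n\sigma^2/32$ and $R(v)\le2np(\sigma)\le n\sigma^2/32$. A minimizer therefore satisfies
\[
 -\scalar{e}{u-\ud}\le F(u)-F(\ud)\le-n\sigma^2/8 .
\]
Hence $\|u-\ud\|^2\ge n\sigma^2/256$, which is stronger than the claim.

From now on let $\beta\ge\beta_0$, and put $\omega=\ell^{2/(1-q)}$ and $j=\lfloor N^{1-r/2}/\omega\rfloor$. The number $t=\sigma/(\omega\sqrt\ell)$ exceeds $1/\gamma$, and $p(t)/t\ge c\ell^2$ by Lemma~\ref{lem:p}. Lemma~\ref{lem:noise} and concavity give
\begin{equation}\label{eq:noise2}
 |\scalar ez|\le\omega\|z\|^2+\tfrac q2R(z)+1\qquad\text{for all }z .
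\end{equation}

\emph{Proof of (ii).} Let $\ud=\frac12+\operatorname{dist}(x,4j\mathbb Z)/N$, where $x$ is the column index, and put $a=j/N$. There are at least $n/(4j)$ runs as in \eqref{eq:osc}. Suppose that a local minimizer satisfies $\|u-\ud\|^2\le na^2/72$. Then $R(u)\ge np(a)/(24aN)$, and $z=u-\frac12$ has $\|z\|\le3a\sqrt n$.

The points $u-\delta z$ lie in $B$ for $0\le\delta\le1$, so the right derivative of $J(u-\delta z)$ at $\delta=0$ is nonnegative. By Lemma~\ref{lem:p},
\[
 qR(u)\le\sum_{\phi_i(u)>0}\phi_i(u)\,p'(\phi_i(u))\le\scalar{\ud-u}{z}+\scalar ez .
\]
Since $R(z)=R(u)$ and $na^2\ge1$, \eqref{eq:noise2} gives $R(u)\le C\omega na^2$. The two bounds on $R(u)$ imply
\[
 p(a)/a\le C\omega Na^2\le CN^{1-r}/\omega .
\]
However, $r/2\ge1/(3-q)$, so Lemma~\ref{lem:p} gives $p(a)/a\ge c\min(\gamma,1/a)^{1-q}\ge cN^{1-r}$. This is a contradiction for large $N$. Therefore $\|u-\ud\|^2/n>a^2/72\ge cN^{-r}/\omega^2$.

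\emph{Proof of (iii).} Now $r=2/(3-q)$, and $\ud\in\mathcal L_N$ for a $\Lambda$ that depends on $U$. On some square, one partial derivative of $U$ has absolute value at least $c_U>0$. This square contains at least $cn/j$ runs as in \eqref{eq:osc}, with $a=c_Uj/N$. Moreover, $a\ge1/\gamma$ because $\tau>r/2$. If a minimizer had $\|u-\ud\|^2\le c'na^2$ with $c'$ small, then \eqref{eq:osc} and Lemma~\ref{lem:p} would give
\[
 R(u)\ge c_1\beta\,n\,a^{q-1}/N .
\]
Let $v$ satisfy \eqref{eq:quant} with step $Ha$, where the constant $H$ is so large that $3R(v)$ is at most half of this lower bound. From $J(u)\le J(v)$ we obtain
\[
 R(u)-R(v)\le\tfrac12\|v-\ud\|^2+\scalar{e}{u-v}.
\]
By \eqref{eq:noise2} and $R(u-v)\le R(u)+R(v)$, it follows that $R(u)\le3R(v)+C\omega na^2$. Hence $a^{3-q}\ge c/(\omega N)$. This contradicts $a^{3-q}\le C\omega^{q-3}/N$ for large $N$. Therefore $\|u-\ud\|^2/n>c'a^2\ge cN^{-r}/\omega^2$. \qed

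\end{document}
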